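\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\ac}{\mathcal{A}}
\newcommand{\wf}{\mathrm{W}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Exact Price of Inconsistent Knowledge in Multi-Agent Set Covering with Limited Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team that shares an exact model of its mission needs no communication, since every agent can compute the same optimal plan. We determine what can be achieved when the agents' models are slightly inconsistent. We study set covering problems in which $n$ computationally unbounded agents know all action sets, and know every resource value up to a known relative error $\delta\in(0,1)$. Let $B=(1+\delta)/(1-\delta)$. Over problems of size polynomial in $n$, the best worst-case fraction of the optimal welfare that can be secured in expectation is asymptotically $\min\{e/(e+B),1/B\}$. This holds for every broadcast budget between $\omega(\log^2 n)$ and $o(n\log n)$ bits per agent. An arbitrarily small fixed error therefore lowers the guarantee from $1$ to below $e/(e+1)\approx0.731$. For $\delta<1/(2e-1)$, any constant improvement requires some agent to broadcast, up to a constant factor, as many bits as a plan for the whole team. The converse covers all interactive randomized protocols and uses no complexity assumption. When the uncertainty concerns the success probabilities of the actions instead of the resource values, the corresponding threshold is $1-e^{-1/B}$.
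\end{abstract}

\section{INTRODUCTION}

Teams of sensors and vehicles are often sent on missions for which each member carries its own copy of the objective. Game theoretic control coordinates such teams by giving every agent a local utility function \cite{gairing,paccagnan}. For set covering problems, the best such design secures a fraction $1-1/e$ of the optimal welfare, and doing better is NP-hard \cite{feige}. If the copies of the objective are identical, this obstacle is purely computational. Agents with enough computing power can each solve the whole problem and carry out their own part of the solution.

In practice the copies are estimates, and they differ. Konda, Chandan and Marden \cite{konda} modeled this by letting each agent misjudge each resource value by a relative error of at most $\delta$. They proved that the optimal price of anarchy among their local utility designs is $1-e^{-1/B}$, where $B=(1+\delta)/(1-\delta)$. Their motivation was the robustness of distributed algorithms in general, whereas this theorem concerns the equilibria of one family of algorithms. Two questions remain:
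\begin{itemize}
\item[--] \emph{What is the best guarantee of any distributed algorithm under inconsistent knowledge?}
\item[--] \emph{Is nearly common knowledge of the mission nearly as useful as common knowledge?}
\end{itemize}

We answer both questions for set covering problems of polynomial size. Our agents know all action sets, have unlimited computing power, and interact arbitrarily, subject only to a limit on the number of bits that each may broadcast. The optimal worst-case guarantee is
\begin{equation}\label{eq:rho}
\rho_\delta=\min\Big\{\frac{e}{e+B},\ \frac1B\Big\}.
\end{equation}
It can be approached with $O(\log^2 n)$ bits per agent, and it cannot be improved by a constant with $o(n\log n)$ bits per agent. It exceeds $1-e^{-1/B}$ for every $\delta$. However, it tends to $e/(e+1)$ as $\delta\to0$, while the guarantee at $\delta=0$ is $1$. The answer to the second question is therefore negative.

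Work on information in covering games has considered revealing random resource values to the agents \cite{ferguson}, and restricting which agents observe one another \cite{singh,collins}. Like \cite{konda}, it evaluates equilibria. Communication lower bounds for covering and packing \cite{nisan,mcgregor} do apply to all algorithms, but they rely on each party holding a part of the input that the others cannot see. Here every agent sees the entire input almost exactly and can find a nearly optimal plan alone. The difficulty is to agree on one.

In this respect the problem resembles the extraction of common randomness from correlated sources \cite{bogdanov,guruswami}, and lower bounds for algorithms that are insensitive to their input \cite{gamarnik,fleming}. Our protocols, however, interact and need not be insensitive. The converse uses the density-restoring partitions of G\"o\"os, Pitassi and Watson \cite{gpw} and an inequality of Keller, Lifshitz and Marcus \cite{klm}. Tools of these two kinds were combined for streaming lower bounds in \cite{fei}. The hard instances place Feige's partition systems \cite{feige} on the high-dimensional expanders of Kaufman and Oppenheim \cite{ko}. The main new step shows that communication about noisy copies of a random state reveals essentially only individual coordinates of that state, a few at a time.

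Section \ref{sec:model} describes the model. Section \ref{sec:main} establishes \eqref{eq:rho}. Section \ref{sec:detect} treats uncertain success probabilities, for which the constant of \cite{konda} turns out to be the limit for all protocols with a small budget. All proofs are collected in the appendix.

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $\varphi(t)=1-e^{-t}$. The restriction of a vector $p$ to a set $S$ of coordinates is $p_S$.

\section{The Model}\label{sec:model}

A \emph{structure} consists of agents $[n]$, a set $\rs$ of $m\ge2$ resources, and action sets $\ac_i\subseteq2^{\rs}$ of size at most $q$, where $q\ge2$. For an allocation $a\in\ac=\prod_i\ac_i$, let $|a|_r$ be the number of agents whose action contains $r$. Given true values $y_r>0$, define
\[
\wf(a)=\sum_{r:\,|a|_r\ge1}y_r,\qquad \OPT=\max_{a\in\ac}\wf(a).
\]
The structure and the uncertainty $\delta\in[0,1)$ are common knowledge. As in \cite{konda}, agent $i$ holds an estimate $y^i$ with
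\begin{equation}\label{eq:est}
(1-\delta)y_r\le y^i_r\le(1+\delta)y_r\qquad\text{for all }r\in\rs.
\end{equation}
The estimates do not change over time. Throughout, $B=(1+\delta)/(1-\delta)$.

In a \emph{$b$-bit protocol}, the agents share a random string and broadcast bits one at a time. The random string and the earlier bits determine who speaks next and when the exchange ends. Each bit is an arbitrary function of these data and of the speaker's estimate. No agent broadcasts more than $b$ bits. At the end, each agent selects an action as an arbitrary function of what it knows. The protocol may depend on the structure. It \emph{guarantees} $\rho$ on that structure if $\E\,\wf(a)\ge\rho\cdot\OPT$ for all $y,y^1,\dots,y^n$ satisfying \eqref{eq:est}.

\begin{ex}[Learning Dynamics]\label{ex:learn}
Give the agents any utility functions, local or not, and any learning rule. Suppose that they observe one another only through their actions, and that each moves at most $T$ times according to a public schedule. This is a $T\lceil\log_2q\rceil$-bit protocol.
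\end{ex}

\begin{ex}[A Central Planner]\label{ex:central}
Agent $1$ computes an allocation that is optimal for $y^1$ and broadcasts it. This is an $n\lceil\log_2q\rceil$-bit protocol. Imposing the budget on each agent, and not on the total, is what separates this scheme from a distributed one.
\end{ex}

\section{Characterization of the Optimal Guarantee}\label{sec:main}

We first record three elementary benchmarks.

\begin{prop}\label{prop:bench}
(i) If $\delta=0$, a $0$-bit protocol guarantees $1$. (ii) The central planner guarantees $1/B$. (iii) For all $n$ and $q$ there is a structure with $m=nq$ on which no protocol guarantees more than $1/B+1/q$, whatever its budget.
\end{prop}

Inaccuracy alone thus costs a factor $1/B$, which tends to $1$ as $\delta\to0$. The main result shows that disagreement costs much more.

\begin{thm}\label{thm:converse}
For every $\eps>0$ there is $c>0$ with the following property. For every $\delta\in(0,1)$ there is $C$ such that, for infinitely many $n$, there is a structure with $n$ agents and $q,m\le n^C$ on which no $(cn\log_2n)$-bit protocol guarantees more than
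\[
\frac{e}{e+B}+\eps .
\]
\end{thm}

On these structures the central planner uses $O(n\log n)$ bits. If $\delta<1/(2e-1)\approx0.225$, then $1/B>e/(e+B)$, so for small $\eps$ the budget in Theorem \ref{thm:converse} has the best possible order. In that range, $cn^2\log_2n$ bits divided evenly among the agents cannot replace $O(n\log n)$ bits sent by one of them. The theorem also applies to all dynamics in Example \ref{ex:learn} with $T=o(n)$.

The hard instance has shared resources of total value $1$, and every action also has a private resource. The shared resources are fully covered if all agents follow one of exponentially many plans. Some plan also collects private value close to $B/e$, and each agent can find such a plan in its own estimate. Yet we show that valuable actions can only be identified in small batches, and that a new valuable action almost never fits the earlier ones. The team can follow a plan and give up the private value. Alternatively, it can collect private value $1/e$ and cover a fraction $1-1/e$ of the shared resources. Both choices yield welfare $1$, and no mixture does appreciably better.

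These two choices also suggest an optimal protocol for general problems.

\begin{thm}\label{thm:protocol}
For every $\delta\in[0,1)$ and $\eps>0$, every structure admits an $O(\log q\log m)$-bit protocol that guarantees $\rho_\delta-\eps$. The implied constant depends only on $\delta$ and $\eps$.
\end{thm}

The protocol runs a constant number of rounds of best responses. Each agent prices lightly used resources by its own estimate, and prices the others by a common estimate built from a few samples per agent. A shared coin then decides between independent play and a joint plan that is optimal for a reweighting of the common estimate. Finding that plan is a maximum coverage problem, so we do not claim polynomial running time.

Proposition \ref{prop:bench}(iii) and the two theorems immediately give the following.

\begin{cor}\label{cor:main}
Fix $\delta\in(0,1)$ and a budget $b(n)$ that is $\omega(\log^2n)$ and $o(n\log n)$. Let $\rho(n,C)$ be the best guarantee of $b(n)$-bit protocols, in the worst case over structures with $n$ agents and $q,m\le n^C$. Then $\inf_{C\ge2}\liminf_{n\to\infty}\rho(n,C)=\rho_\delta$.
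\end{cor}

\begin{table}[h]
\centering
\caption{Optimal worst-case guarantees for set covering}
\begin{tabular}{lccccc}
\hline
 & $\delta=0$ & $\delta\to0^+$ & $\delta=0.1$ & $\delta=0.2$ & $\delta=0.3$\\
\hline
Local utility design \cite{konda} & 0.632 & 0.632 & 0.559 & 0.487 & 0.416\\
Any protocol with the budget of Corollary \ref{cor:main} & 1 & 0.731 & 0.690 & 0.644 & 0.538\\
Unlimited communication & 1 & 1 & 0.818 & 0.667 & 0.538\\
\hline
\end{tabular}
\end{table}

\section{Results for Uncertain Success Probabilities}\label{sec:detect}

In sensing problems, the doubtful quantity may be how well an action works. Suppose that the values $y$ are known, and that each action $x$ of each agent succeeds with probability $s_x\in(0,1]$, independently across agents. The welfare is then
\[
\wf(a)=\sum_{r\in\rs}y_r\Big(1-\prod_{i:\,r\in a_i}(1-s_{a_i})\Big).
\]
Every agent $i$ holds an estimate $s^i_x\in[(1-\delta)s_x,(1+\delta)s_x]$ for every action $x$ of every agent. Protocols and guarantees are defined as before. At $\delta=0$ the guarantee is again $1$.

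\begin{thm}\label{thm:detect}
Consider this model, and fix $\delta\in(0,1)$ and $\eps>0$. Every structure admits an $O(\log q)$-bit protocol that guarantees $1-e^{-1/B}-\eps$. Conversely, there are $c,C>0$ such that, for infinitely many $n$, there is a structure with $n$ agents and $q,m\le n^C$ on which no $(cn\log_2n)$-bit protocol guarantees more than $1-e^{-1/B}+\eps$.
\end{thm}

As $\delta\to0$, this recovers the barrier $1-1/e$ for agents whose computing power is unlimited.

\section{Conclusion}

We have determined the worst-case cost of inconsistent knowledge for set covering problems of polynomial size, over all protocols with a per-agent budget between $\omega(\log^2n)$ and $o(n\log n)$ bits. The cost does not vanish with the size of the errors, and it is the same throughout this range of budgets. The converse is asymptotic, and the exponent $C$ in our construction grows as $\delta$ and $\eps$ shrink. The behavior of small teams, and the thresholds for other concave welfare functions, remain open.

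\begin{thebibliography}{99}
\bibitem{gairing} M. Gairing, ``Covering games: Approximation through non-cooperation,'' in \emph{Proc. WINE}, 2009.
\bibitem{paccagnan} D. Paccagnan, R. Chandan, and J. R. Marden, ``Utility design for distributed resource allocation -- Part I: Characterizing and optimizing the exact price of anarchy,'' arXiv:1807.01333.
\bibitem{feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, 1998.
\bibitem{konda} R. Konda, R. Chandan, and J. R. Marden, ``Mission level uncertainty in multi-agent resource allocation,'' arXiv:2106.04029.
\bibitem{ferguson} B. L. Ferguson, D. Paccagnan, and J. R. Marden, ``The cost of informing decision-makers in multi-agent maximum coverage problems with random resource values,'' arXiv:2306.12603.
\bibitem{singh} V. Singh, W. Wesley, and P. N. Brown, ``Optimal utility design with arbitrary information networks,'' arXiv:2501.17385.
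\bibitem{collins} B. Collins, C. Hill, and P. N. Brown, ``Achieving robust performance using minimal communication in resource allocation games,'' arXiv:2609.26670.
\bibitem{nisan} N. Nisan, ``The communication complexity of approximate set packing and covering,'' in \emph{Proc. ICALP}, 2002.
\bibitem{mcgregor} A. McGregor and H. T. Vu, ``Better streaming algorithms for the maximum coverage problem,'' in \emph{Proc. ICDT}, 2017.
\bibitem{bogdanov} A. Bogdanov and E. Mossel, ``On extracting common random bits from correlated sources,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{guruswami} V. Guruswami and J. Radhakrishnan, ``Tight bounds for communication-assisted agreement distillation,'' in \emph{Proc. CCC}, 2016.
\bibitem{gamarnik} D. Gamarnik, ``The overlap gap property: A topological barrier to optimizing over random structures,'' \emph{PNAS}, 2021.
\bibitem{fleming} N. Fleming, M. Hopkins, and Y. Yoshida, ``Sensitivity and locality lower bounds via low-soundness label cover,'' arXiv:2604.02582.
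\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. FOCS}, 2017.
\bibitem{klm} N. Keller, N. Lifshitz, and O. Marcus, ``Sharp hypercontractivity for global functions,'' arXiv:2307.01356, version of July 2023.
\bibitem{fei} Y. Fei, D. Minzer, and S. Wang, ``Multi-pass streaming lower bounds for approximating Max-Cut,'' 2025.
\bibitem{ko} T. Kaufman and I. Oppenheim, ``High dimensional expanders and coset geometries,'' arXiv:1710.05304, numbering of the February 2019 version.
\bibitem{dk} I. Dinur and T. Kaufman, ``High dimensional expanders imply agreement expanders,'' in \emph{Proc. FOCS}, 2017.
\bibitem{svw} M. Sviridenko, J. Vondr\'ak, and J. Ward, ``Optimal approximation for submodular and supermodular optimization with bounded curvature,'' \emph{Math. Oper. Res.}, 2017.
\bibitem{ccpv} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, 2011.
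\end{thebibliography}

\appendix

\begin{proof}[Proof of Proposition \ref{prop:bench}]
For (i), all agents play their part of the first optimal allocation in a fixed order. For (ii), the estimate $y^1$ distorts the welfare of every allocation by a factor in $[1-\delta,1+\delta]$. For (iii), give each agent $q$ singleton actions on resources of its own, and let all estimates equal $1+\delta$. Let one uniformly random resource of each agent have true value $B$, and let the others have value $1$. Then $\OPT=nB$, while every protocol has expected welfare $n(1+(B-1)/q)$.
\end{proof}

\subsection{Communication about a noisy state}

This subsection does not involve covering. Let $\mu$ be a distribution with full support on a finite set $\Omega$. We also write $\mu$ for its product measures. Let $\T$ be a Markov kernel on $\Omega$, reversible with respect to $\mu$, such that
\begin{equation}\label{eq:gap}
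\|\T f\|_2\le n^{-20}\|f\|_2\qquad\text{whenever }\E_\mu f=0.
\end{equation}
Let $X$ be a finite set, and draw $p\in\Omega^X$ from $\mu$. Agent $i$ sees a \emph{view} $z^i\in\Omega^X$. Given $p$, the variables $z^i_x\sim\T(p_x,\cdot)$ are independent over $i$ and $x$. We assume that $n$ exceeds an absolute constant and that $n\le b\le\frac16n\log_2n$.

For $Y\subseteq X$, call a nonempty set $A\subseteq\Omega^Y$ \emph{global} if $\mu(A\mid z_U)\le n^{|U|}\mu(A)$ for all $U\subseteq Y$ and $z_U\in\Omega^U$. For a view $z$, define
\[
g_A(p)=\frac{\Prb(z_Y\in A\mid p)}{\mu(A)},\qquad
\dev_A(p)^2=\max_{S\subseteq Y,\ |S|\le n^4}\ \E_{p'}\big(g_A(p_S,p'_{Y\setminus S})-1\big)^2,
\]
where $p'\sim\mu$ is an independent copy of $p$. Both functions depend only on $p_Y$, and $\E_\mu g_A=1$.

\begin{lem}\label{lem:flat}
If $A$ is global and $\mu(A)\ge64^{-b}$, then $\E_\mu\dev_A^2\le n^{-28}$.
\end{lem}

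\begin{proof}
Write $f=\sum_Uf_U$ for the orthogonal (Efron--Stein) decomposition, in which $f_U$ depends only on the coordinates in $U$ and has mean zero in each of them. Let $f^{=k}=\sum_{|U|=k}f_U$. We use \cite[Theorem 1.5]{klm}, which states the following for an absolute constant $C_1$. Let $f$ be $\{0,1\}$-valued with mean $\alpha$, let $r>1$, and let $k\le\frac14\log(1/\alpha)$. If $\E[f\mid z_U]\le r^{|U|}\alpha$ whenever $|U|\le k$, then
\[
\|f^{=k}\|_2^2\le\alpha^2\big(C_1r^2\log(1/\alpha)/k\big)^k.
\]
For larger $k$ we trivially have $\|f^{=k}\|_2^2\le\alpha\le\alpha^2e^{4k}$. Taking $f=1_A$ and $r=n$, we get $\|f^{=k}\|_2^2\le\alpha^2n^{7k}$ for all $k\ge1$. The product of the kernels $\T$ commutes with the decomposition. By \eqref{eq:gap}, the mean-zero function $G=g_A-1$ therefore satisfies $\|G^{=k}\|_2^2\le n^{-33k}$.

For $V\subseteq Y$, put $\partial_V=\sum_{F\subseteq V}(-1)^{|V\setminus F|}G(p_F,p'_{Y\setminus F})$. The components $G_U$ with $U\not\supseteq V$ cancel in this sum, and the remaining terms are orthogonal. Hence $\E\,\partial_V^2=2^{|V|}\sum_{U\supseteq V}\|G_U\|_2^2$.

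M\"obius inversion gives $G(p_S,p'_{Y\setminus S})=\sum_{V\subseteq S}\partial_V$. If $|S|\le n^4$, then $\sum_{V\subseteq S}n^{-4|V|}\le e$, so Cauchy--Schwarz gives
\[
G(p_S,p'_{Y\setminus S})^2\le e\sum_{V\subseteq Y}n^{4|V|}\partial_V^2.
\]
The right side does not depend on $S$. Consequently,
\[
\E\,\dev_A^2\le e\sum_U(1+2n^4)^{|U|}\|G_U\|_2^2\le e\sum_{k\ge1}(3n^{-29})^k\le n^{-28}.\qedhere
\]
\end{proof}

\begin{lem}[Exposure]\label{lem:expose}
Consider a deterministic protocol on the views in which every agent broadcasts exactly $b$ bits, and let $J=nb$. There are \emph{states} $h_0,\dots,h_J$, which are functions of $(p,z^1,\dots,z^n)$, such that $h_t$ determines the first $t$ bits and sets $\emptyset=K_0\subseteq\dots\subseteq K_t\subseteq X$ of \emph{exposed} coordinates, and the following holds.

Let $\Omega_1\subseteq\Omega$, and assign to every state $h$ a set $S(h)\subseteq X$ with $|S(h)|\,\mu(\Omega_1)\le n^{-4}$. Then with probability $1-O(1/n)$, for all $t$,
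\[
|K_t\setminus K_{t-1}|\le\frac{6b}{\log_2n},\qquad\text{and}\qquad p_x\notin\Omega_1\ \text{ for all }x\in S(h_t)\setminus K_t.
\]
\end{lem}

\begin{proof}
We construct the states and compare them with an ideal process in which the unexposed coordinates of $p$ have exactly the law $\mu$.

\emph{Step 1: the states.} A state records its predecessor, the bits sent, a set $K$, and the values $p_K$. For each agent $i$ it also records a set $K^i\subseteq K$, the values $z^i_{K^i}$, and a global set $A_i\subseteq\Omega^{X\setminus K^i}$. The state is reached exactly when all recorded values are correct and $z^i_{X\setminus K^i}\in A_i$ for every $i$. Initially $K=\emptyset$ and $A_i=\Omega^X$.

Suppose that agent $i$ speaks in state $h$. Split $A_i$ into \emph{cells} according to the bit sent and the values on $K\setminus K^i$. Identify a cell $c$ with a set $Z_c\subseteq\Omega^{X\setminus K}$. Let $t_c=\prod_{x\in K\setminus K^i}\T(p_x,z_x)$, evaluated at the values of that cell. This number is determined by $h$ and $c$, and $\sum_ct_c\le2$.

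Partition each $Z_c$ as in \cite{gpw}. While the remainder $R$ is nonempty, choose $U\subseteq X\setminus K$ and $z_U$ to maximize $n^{-|U|}\mu(R\mid z_U)$. Remove from $R$ the \emph{piece} $\{z_U\}\times A'$ consisting of its points that take these values. By maximality, $A'$ is global and
\begin{equation}\label{eq:dens}
\mu(A')\ge n^{|U|}\mu(R).
\end{equation}
The next state $h'$ records the cell and piece containing $z^i$, together with $p_U$. It replaces $A_i$ by $A'$, and replaces both $K$ and $K^i$ by $K\cup U$.

Given $h$ and $p$, the views are still independent. So for $p$ consistent with $h'$, the transition probability is
\begin{equation}\label{eq:trans}
P(h'\mid h,p)=\frac{t_c\,\T(p_U,z_U)\,\mu(A')\,g_{A'}(p)}{\mu(A_i)\,g_{A_i}(p)},
\end{equation}
and otherwise it is zero. If the denominator vanishes, so do all the numerators, and we set the ratio to zero.

\emph{Step 2: the ideal process.} Let $\eta=n^{-7}$, and let $\mu_h$ be $\mu$ conditioned on the values $p_K$ recorded in $h$. Put $\Psi_i(h)=(n^{|U|}/\mu(A_i))^{1/2}$, where $U$ is the set exposed when agent $i$ last spoke. If it has not spoken, then $\Psi_i=1$. Call $h$ \emph{good} if, for every $i$,
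\[
\text{(a)}\ \ \Psi_i(h)\le8^b,\qquad\qquad\text{(b)}\ \ \E_{\mu_h}|g_{A_i}-1|\le\eta.
\]
Condition (a) implies $\mu(A_i)\ge64^{-b}$ and $|U|\le6b/\log_2n\le n$. Let $\mathcal H_t$ be the set of states at time $t$ whose proper ancestors are all good.

Let $h$ be good, with speaker $i$. Put $e_h=\E_{\mu_h}g_{A_i}\ge1/2$ and $\nu_h=\mu_hg_{A_i}/e_h$. By (b), $\|\nu_h-\mu_h\|_1\le2\eta$. By \eqref{eq:trans},
\begin{equation}\label{eq:ideal}
\nu_h(p)P(h'\mid h,p)=Q(h'\mid h)\,\mu_{h'}(p)\,g_{A'}(p),\qquad
Q(h'\mid h):=\frac{t_c\,\mu(p_U)\,\T(p_U,z_U)\,\mu(A')}{\mu(A_i)\,e_h}.
\end{equation}
Since $\E_{\mu_{h'}}g_{A'}=1$, summing over $p$ and $h'$ shows that $Q(\cdot\mid h)$ is a probability distribution. For $h\in\mathcal H_t$, let $Q(h)$ be the product of these transition probabilities along the path to $h$. The total mass of $Q$ on $\mathcal H_t$ is at most $1$.

\emph{Step 3: condition (a) rarely fails under $Q$.} Sum the definition of $Q(h'\mid h)$ over $p_U$. A piece of the cell $c$ is then seen to have probability $t_c\,\mu(\text{piece})/w$, where $w=\mu(A_i)e_h=\sum_ct_c\,\mu(Z_c)$.

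Let the pieces of $Z_c$ have measures $\pi_1,\pi_2,\dots$ in order of removal. By \eqref{eq:dens}, the $j$th piece has $\Psi_i(h')\le(\sum_{l\ge j}\pi_l)^{-1/2}$. Comparison with an integral gives $\sum_j\pi_j(\sum_{l\ge j}\pi_l)^{-1/2}\le2\mu(Z_c)^{1/2}$. By Cauchy--Schwarz and $\sum_ct_c\le2$,
\[
\sum_{h'}Q(h'\mid h)\Psi_i(h')\le\frac2w\sum_ct_c\,\mu(Z_c)^{1/2}\le\frac{2\sqrt2}{\sqrt w}\le\frac{4}{\sqrt{\mu(A_i)}}\le4\Psi_i(h).
\]
The quantity $\Psi_i$ changes only when agent $i$ speaks. Thus the $Q$-weighted sum over $\mathcal H_t$ of $\Psi_i\cdot4^{-(\text{bits sent by }i)}$ is nonincreasing in $t$, and $\sum_{h\in\mathcal H_t}Q(h)\Psi_i(h)\le4^b$. By Markov's inequality, the states of $\mathcal H_t$ that violate (a) have $Q$-mass at most $n2^{-b}$.

\emph{Step 4: the two processes are close.} Let $P(h,p)$ be the true probability of drawing $p$ and reaching $h$. Put
\[
\epsilon_t=\sum_{h\in\mathcal H_t}\|P(h,\cdot)-Q(h)\mu_h\|_1,
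\]
so that $\epsilon_0=0$. The kernel \eqref{eq:trans} does not increase $\ell_1$ distances. Hence \eqref{eq:ideal} gives
\[
\epsilon_{t+1}\le\epsilon_t+2\eta+\sum_{h'\in\mathcal H_{t+1}}Q(h')\,\E_\mu|g_{A'}-1|.
\]
If $h'$ satisfies (a), the last expectation is at most $\eta^2$, by Lemma \ref{lem:flat} with $S=\emptyset$. It is always at most $2$. Step 3 now yields $\epsilon_{t+1}\le\epsilon_t+3\eta$. Since $J\le n^3$, we have $\epsilon_t\le3n^{-4}$ for all $t$.

\emph{Step 5: conclusion.} Say that a failure occurs at time $t$ if $h_t\in\mathcal H_t$ and one of the following holds:
\begin{enumerate}
\item $h_t$ violates (a);
\item $h_t$ satisfies (a), but the set $A'$ created at time $t$ has $\dev_{A'}(p)>\eta$;
\item $p_x\in\Omega_1$ for some $x\in S(h_t)\setminus K_t$.
\end{enumerate}
Under the measure $Q(h)\mu_h(p)$, these events have mass at most $n2^{-b}$, $\eta^2$ and $n^{-4}$. The second bound follows from Lemma \ref{lem:flat} and Markov's inequality. By Step 4, the true probability of a failure at time $t$ is $O(n^{-4})$. The probability of any failure is therefore $O(1/n)$.

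If there is no failure, every state is good, by induction on $t$. Indeed, if $h_t\in\mathcal H_t$, then (a) holds up to time $t$, so $|K_t|\le n^4$. Each current set $A_i$ is either the initial set or was created at some time up to $t$. In both cases $\dev_{A_i}(p)\le\eta$. Taking $S=K_t\setminus K^i$ in the definition of $\dev_{A_i}$ gives (b). Both assertions of the lemma follow.
\end{proof}

\subsection{The converse}

We need a way to place the agents in small overlapping teams.

\begin{lem}\label{lem:teams}
For every integer $d\ge2$ there are integers $D\ge d$ and $\Delta$ such that the following holds for infinitely many $n$. There is a multiset $\mathcal V$ of $D$-subsets of $[n]$, with each agent in exactly $\Delta$ of them. If $(i_1,\dots,i_D)$ is a uniformly random member in uniformly random order and $\tau=\{i_1,\dots,i_d\}$, then:
\begin{enumerate}
\item[(i)] For any disjoint classes of agents, each of size at most $n/d^3$, the probability that $\tau$ contains two agents of one class is at most $1/d$.
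\item[(ii)] If a family $\mathcal T$ of $d$-sets satisfies $\Prb(\tau\in\mathcal T\mid i_1=i)\ge d^{-2}$, then at most $\Delta/(16D)$ of the members of $\mathcal V$ that contain $i$ contain no set from $\mathcal T$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $D=1+k(d-1)$, with $k$ so large that $(1-d^{-2})^k\le1/(32D)$. Let $\lambda=1/(32D^4)$ and $D'=D+1/\lambda$.

By \cite[Theorem 1.4]{ko}, for infinitely many $n$ there is a family of $D'$-subsets of $[n]$, called faces, with two properties. First, each vertex lies in the same number of faces, and this number is independent of $n$. Second, the family is a one-sided $\lambda$-local spectral expander. That is, let $(i_1,\dots,i_{D'})$ be a random face in random order. For $0\le j\le D'-2$, conditionally on $i_1,\dots,i_j$, the reversible chain from $i_{j+1}$ to $i_{j+2}$ has second largest eigenvalue at most $\lambda$.

As in \cite{dk}, we pass to smaller sets to obtain a two-sided bound. Let $\mathcal V$ consist of all $D$-subsets of all faces, with multiplicity. The conditional variance of $\sum_{l>j}f(i_l)$ is nonnegative for every $f$. By exchangeability, the least eigenvalue of the chain is thus at least $-1/(D'-j-1)$, which is at least $-\lambda$ for $j\le D-2$.

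It follows that for disjoint $S_0,S_1,S_2\subseteq[D]$ and $[0,1]$-valued functions $f(i_{S_1})$ and $g(i_{S_2})$,
\begin{equation}\label{eq:cov}
|\Cov(f,g\mid i_{S_0})|\le|S_1||S_2|\lambda.
\end{equation}
For singletons this is the eigenvalue bound. The general case follows by induction and symmetry from the identity, valid for $l\in S_1$,
\[
\Cov(f,g\mid i_{S_0})=\E\big[\Cov(f,g\mid i_{S_0},i_l)\mid i_{S_0}\big]+\Cov\big(\E[f\mid i_{S_0},i_l],g\mid i_{S_0}\big).
\]

For (i), a class of size $\sigma n$ contains both $i_1$ and $i_2$ with probability at most $\sigma^2+\lambda\sigma$. Summing over classes and pairs of positions gives at most $\binom d2(d^{-3}+\lambda)\le1/d$.

For (ii), condition on $i_1=i$, and split the other positions into $k$ blocks of size $d-1$. Each block, together with $i$, forms a set of $\mathcal T$ with probability at least $d^{-2}$. Applying \eqref{eq:cov} one block at a time, the probability that no block does so is at most $(1-d^{-2})^k+kD^2\lambda\le1/(16D)$.
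\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let $d\ge\max\{4,5/\eps\}$ be a power of two, and let $c=1/(7d^3)$. Take $D,\Delta,\mathcal V$ from Lemma \ref{lem:teams}, with $n$ large. Choose $\theta>1$ such that $B':=B/\theta^2\ge\max\{1,B-1/d\}$. This is where $\delta>0$ is needed. Choose an even $L$ with $\theta^{-L/2}\le1/d$, and a power of two $M\ge dB$. Let $\Sigma$ be an alphabet whose size $N$ is a power of two in $[n^{C_0},2n^{C_0})$, where the constant $C_0$ is large in terms of $D$, $\Delta$ and $L$.

\emph{Step 1: the structure.} Call the members of $\mathcal V$ \emph{variables}. An action of agent $i$ assigns a symbol of $\Sigma$ to each of the $\Delta$ variables containing $i$, so $q=N^\Delta$. Let $X$ be the disjoint union of the action sets. Every action $x\in X$ covers a \emph{private} resource of its own.

A \emph{team} is a possible value of the set $\tau$ in Lemma \ref{lem:teams}, and its weight $\omega_\tau$ is its probability. The \emph{label} of a member of $\tau$ is the restriction of its action to the variables that contain $\tau$. Identify the set of possible labels with a finite field $\mathbb F$, and split $\mathbb F$ into equal parts $\mathbb F_i$, $i\in\tau$. The team has one \emph{shared} resource for each polynomial $f$ over $\mathbb F$ of degree less than $d$. Its value is $\omega_\tau/|\mathbb F|^d$, and all agents know this value exactly. Member $i$ with label $l$ covers $f$ if and only if $f(l)\in\mathbb F_i$.

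The shared resources have total value $1$, and $q$ and $m$ are polynomial in $n$. The values of a random $f$ at $d$ distinct points are independent and uniform. So if $n_l$ members of a team have label $l$, the uncovered fraction of its resources is
\begin{equation}\label{eq:uncov}
\prod_l(1-n_l/d).
\end{equation}

\emph{Step 2: values and estimates.} Let $\Omega=\{0,\dots,L\}$, $\kappa=q^{-1/(4DL)}$ and $\mu(j)\propto\kappa^j$. The kernel $\T$ moves from $j$ to $\min\{j+1,L\}$ with probability $\kappa/(1+\kappa)$, and otherwise to $\max\{j-1,0\}$. It is reversible. After deleting its $(0,0)$ entry, which is a change of rank one, the symmetrized matrix of $\T$ has row sums at most $2\sqrt\kappa$. Its second singular value is therefore at most $2\sqrt\kappa$, and \eqref{eq:gap} holds for large $C_0$.

Draw $p,z^1,\dots,z^n$ as in the previous subsection. Split $\Sigma$ into $M$ equal blocks, and independently choose a uniformly random block $\Sigma_*$. Let $F_x=1$ if all symbols of the action $x$ lie in $\Sigma_*$, and $F_x=0$ otherwise. The private resource of $x$ has true value and estimates
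\[
y_x=\frac{\theta^{p_x-L}(B')^{F_x}}{en},\qquad y^i_x=\frac{1+\delta}{\theta}\cdot\frac{\theta^{z^i_x-L}}{en}.
\]
Since $|z^i_x-p_x|\le1$, condition \eqref{eq:est} always holds.

Call $x$ \emph{high} if $p_x\ge L/2$. This has probability at most $\kappa^{L/2}=q^{-1/(8D)}$. Also, $\mu(L)\ge\kappa^L(1-\kappa)\ge q^{-1/(2D)}$.

\emph{Step 3: a good plan exists.} An assignment in $\Sigma_*^{\mathcal V}$ induces an action for each agent. Let $Z$ count the assignments for which all $n$ induced actions have $p_x=L$. For two independent uniform assignments, let $j$ be the number of agents that receive the same action from both. Let $j'$ be the number of variables on which they agree. Then $j\Delta\le Dj'$, so
\[
\frac{\E Z^2}{(\E Z)^2}=\E\,\mu(L)^{-j}\le\E\,N^{j'/2}\le\big(1+M/\sqrt N\big)^{|\mathcal V|}=1+o(1).
\]
Thus $Z>0$ with probability $1-o(1)$. Under such an assignment all members of each team have the same label, so all shared resources are covered. For large $n$,
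\begin{equation}\label{eq:opt}
\E\,\OPT\ge(1-o(1))(1+B'/e)\ge1+B/e-1/d.
\end{equation}

\emph{Step 4: high actions rarely agree.} Take a $(cn\log_2n)$-bit protocol and fix its random string. Let every agent finish by announcing its action and padding its messages to exactly $b=\lfloor n\log_2n/(6d^3)\rfloor$ bits. This is possible for large $n$. Apply Lemma \ref{lem:expose}, with $\Omega_1$ the set of high levels.

Call an action \emph{predictable} from $K\subseteq X$ if, at all but at most $\Delta/(16D)$ of its variables, its symbol occurs in some action of $K$. If $|K|\le n^4$, there are at most $n(2\Delta n^4)^\Delta q^{1/(16D)}$ predictable actions. Let $S(h)$ consist of the actions predictable from the exposed set of $h$ if that set has size at most $n^4$, and let it be empty otherwise. At time $J$, add the $n$ announced actions. For large $C_0$ we have $|S(h)|\,q^{-1/(8D)}\le n^{-4}$, as required.

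Work on the event of probability $1-O(1/n)$ given by the lemma. Let $I$ be the set of agents whose announced action is high. The action of each $i\in I$ lies in $S(h_J)$, so it is exposed at some first time $t_i\ge1$. It is high and does not belong to $K_{t_i-1}$, so it is not predictable from $K_{t_i-1}$.

Say that a team has a \emph{collision} if two of its members in $I$ have the same label. At most $n/d^3$ agents share a value of $t_i$. By Lemma \ref{lem:teams}(i), the teams containing two agents with equal times have weight at most $1/d$.

For $i\in I$, let $\mathcal T_i$ be the family of teams in which $i$ has the same label as some $j\in I$ with $t_j<t_i$. If a variable contains such a team, then the symbol of $i$ at that variable occurs in an action of $K_{t_i-1}$. The action of $i$ is not predictable, so Lemma \ref{lem:teams}(ii) forces $\Prb(\tau\in\mathcal T_i\mid i_1=i)<d^{-2}$. A union bound over the $d$ positions shows that $\bigcup_{i\in I}\mathcal T_i$ has weight at most $1/d$. Hence the teams with a collision have total weight at most $2/d$.

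\emph{Step 5: the welfare.} Consider a team with no collision and with $k\ge1$ members in $I$. Let $n'_l$ count its members outside $I$ with label $l$. In \eqref{eq:uncov}, a label held by a member of $I$ contributes the factor $(1-\frac1d)(1-\frac{n'_l}{d-1})$. Any other label contributes at least $1-\frac{n'_l}{d-1}$. The uncovered fraction is therefore at least
\[
\Big(1-\frac1d\Big)^k\Big(1-\frac{d-k}{d-1}\Big)=\Big(1-\frac1d\Big)^{k-1}\frac{k-1}{d}\ge\frac{k-1}{ed}.
\]
The final bound also holds for $k=0$. The weighted average of $k/d$ over all teams is $|I|/n$. So the shared resources contribute at most $1-\frac1e(|I|/n-3/d)$.

Without the factors $(B')^{F_x}$, the private resources contribute at most $\frac1e(|I|/n+1/d)$. The sum of the two contributions is at most $1+2/d$. The block $\Sigma_*$ is independent of $p$ and of the announced actions, so the omitted factors add at most $B/M\le1/d$ in expectation. The exceptional event of Lemma \ref{lem:expose} adds $O(1/n)$. Thus $\E\,\wf(a)\le1+4/d$ for large $n$, for every value of the random string.

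If the protocol guarantees $\rho\le1$, then $\E\,\wf(a)\ge\rho\,\E\,\OPT$. By \eqref{eq:opt}, $\rho(1+B/e)\le1+5/d$, which proves the theorem.
\end{proof}

\subsection{The optimal protocol}

Put $\alpha=\varphi(1)=1-1/e$ and $\zeta=(1/B-\alpha)_+$, so that $\rho_\delta=1/(B(1+\zeta))$. The next lemma supplies three prices as functions of the load $\ell$ on a resource. The price $u_0$ multiplies an agent's own estimate, $u_1$ multiplies the common estimate, and $\beta$ weights the joint plan. Lightly loaded resources behave additively. The idea that an additive part of the objective need not lose the factor $1-1/e$ comes from \cite{svw}.

\begin{lem}\label{lem:prices}
For every $\eta\in(0,1/4]$ there are Lipschitz functions $u_0,u_1,\beta:[0,\infty)\to[0,1]$ such that $u_0+u_1\le1$, $u_1=\beta=0$ on $[0,\eta]$, $u_0=u_1=0$ on $[1,\infty)$, and
\begin{equation}\label{eq:prices}
\frac oB-\varphi(\ell)-\zeta\hat o\le u_0(\ell)\Big(\frac oB-\ell\Big)+\nu\big[u_1(\ell)(o-\ell)+\beta(\ell)(o-\hat o)\big]+\eta o+2\eta\varphi(\ell)
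\end{equation}
for all $\ell\ge0$, $o,\hat o\in\{0,1\}$ and $\nu\in[1/B,1]$.
\end{lem}

\begin{proof}
Let $\xi=(B-1)\zeta$, so that $\xi\le B\zeta\le1/e$. For $\ell\le1$, define
\[
u^*(\ell)=\frac{\varphi(\ell)}{\ell}-\frac{\xi(3-\ell)}2,\qquad\beta^*(\ell)=\zeta+\frac{\xi\ell(3-\ell)}2,
\]
reading $\varphi(0)/0$ as $1$. For $\ell>1$, let $u^*=0$ and $\beta^*=B\zeta$. Both functions take values in $[0,1]$. We claim that
\begin{equation}\label{eq:star}
o/B-\varphi-\zeta\hat o\le\nu\big[u^*\cdot(o-\ell)+\beta^*\cdot(o-\hat o)\big].
\end{equation}
For $o=0$, this follows from $\ell u^*\le\varphi$ and $\ell u^*+\beta^*\le\varphi+\zeta$.

For $o=1$ the bracket is nonnegative, so it suffices to take $\nu=1/B$ and prove
\[
1-B\varphi-B\zeta\hat o\le(1-\ell)u^*+(1-\hat o)\beta^*.
\]
When $B\ge1/\alpha$, we have $\zeta=0$, the right side does not depend on $B$, and the left side is nonincreasing in $B$. We may therefore assume $B\le1/\alpha$. Then the left side equals $B(\alpha-\varphi)+B\zeta(1-\hat o)$, and the case $\ell>1$ is immediate.

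For $\ell\le1$ we have $B\zeta-\beta^*=\xi(1-\ell)(2-\ell)/2\ge0$. So the case $\hat o=0$ implies the case $\hat o=1$, and it rearranges to
\[
\big(1+(B-1)\ell\big)\frac{\varphi(\ell)}\ell-B\alpha\ \ge\ \xi(1-\ell)\Big(\frac52-\ell\Big).
\]
The function $\ell/\varphi(\ell)$ is convex, and its chord over $[0,1]$ gives $\varphi(\ell)/\ell\ge(e-1)/(e-1+\ell)$. Hence the left side is at least $(e-1)B\zeta(1-\ell)/(e-1+\ell)$. The assumption $B\le1/\alpha$ gives $B\zeta\ge e\xi$. Finally, $(\frac52-\ell)(e-1+\ell)\le(e+\frac32)^2/4<e(e-1)$. This proves \eqref{eq:star}.

Let $\chi_0$ equal $1$ on $[0,\eta]$ and $0$ on $[2\eta,\infty)$. Let $\chi_1$ equal $1$ on $[0,1-\eta]$ and $0$ on $[1,\infty)$. Interpolate both linearly, and put
\[
u_0=\chi_0,\qquad u_1=(1-\chi_0)\chi_1u^*,\qquad\beta=(1-\chi_0)\beta^*.
\]
Replacing $u^*$ by $\chi_1u^*$ lowers the right side of \eqref{eq:star} by at most $\eta o$. For $\ell\le2\eta$ we have $\ell\le(1+\ell)\varphi\le(1+2\eta)\varphi$, so the left side of \eqref{eq:star} is also at most $o/B-\ell+2\eta\varphi$. Combining these two bounds with weights $1-\chi_0$ and $\chi_0$ gives \eqref{eq:prices}.
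\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:protocol}]
Take an integer $M\ge\max\{4,21/\eps\}$, and let $\eta=1/M$. Let $\Lambda\ge1$ be a Lipschitz constant for $u_0$ and $u_1$. Set
\[
\gamma=\frac{\eta^3}{4\Lambda},\qquad T=\Big\lceil\frac4{\gamma\eta}\Big\rceil,\qquad\sigma=\lceil\eta^{-6}\ln(6q)\rceil.
\]
Put $v^i=y^i/(1+\delta)$ and $\bar v=\frac1n\sum_iv^i$. All of these vectors lie between $y/B$ and $y$.

\emph{The protocol.} The agents maintain a common load vector, starting from $\ell^1=0$. Round $t\in[T]$ has four steps, in which all prices are evaluated at $\ell^t$.
\begin{enumerate}
\item Let $H=\{r:\ell^t_r>\eta\}$. Agent $i$ announces $Z_i=\sum_{r\in H}v^i_r$, rounded down to a power $\tilde Z_i$ of $1+\eta^3$. It also announces $\sigma$ independent samples from the distribution $v^i_H/Z_i$. Each of its samples adds $\tilde Z_i/(n\sigma)$ to the corresponding entry of a common vector $\tilde v$, which starts each round at zero. If $H$ is empty, then $\tilde v=0$.
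\item In turn, each agent $i$ announces an action $a^t_i$ that maximizes the sum of $v^i_ru_0(\ell^t_r)+\tilde v_ru_1(\ell^t_r)$ over its resources. Resources already contained in $M$ announced actions of this round are left out of the sum. Let $k_r=\min\{|a^t|_r,M\}$.
\item All agents compute the first allocation $\hat a^t$, in a fixed order, that maximizes the sum of $\tilde v_r\beta(\ell^t_r)$ over the covered resources.
\item The loads are updated to $\ell^{t+1}=(1-\gamma)\ell^t+\gamma k$.
\end{enumerate}
At the end, the agents draw a common uniform $t\in[T]$. With probability $\zeta/(1+\zeta)$ they all play $\hat a^t$. Otherwise each agent $i$ independently plays $a_i^{t'}$ with probability $\gamma(1-\gamma)^{t-1-t'}$ for $t'<t$, and plays an arbitrary action with the remaining probability.

The numbers $Z_i$ are within a factor $B$ of one another. Their rounded exponents thus differ by at most a constant $R$, and each can be announced by its residue modulo $2R+1$. Every agent sends $O(T\sigma\log m)=O(\log q\log m)$ bits.

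\emph{Basic bounds.} Let $P_t=\sum_ry_r\varphi(\ell^t_r)$. Under independent play, the agents' probabilities of covering $r$ sum to at least $\ell^t_r$. The expected welfare of independent play is therefore at least $P_t$. In particular, $P_t\le\OPT$ for all $t\le T+1$, and
\begin{equation}\label{eq:out}
\E\,\wf(a)\ge\frac1{(1+\zeta)T}\sum_{t=1}^T\E\big[P_t+\zeta\wf(\hat a^t)\big].
\end{equation}
Moreover, $y(H):=\sum_{r\in H}y_r\le P_t/\varphi(\eta)\le2\,\OPT/\eta$. The entries of $k$ and $\ell^t$ lie in $[0,M]$, and both $\sum_ry_rk_r$ and $\sum_ry_r\ell^t_r$ are at most $M\cdot\OPT$.

\emph{Sampling error.} Fix a round and condition on its past. For each $a\in\ac$, consider the three vectors with entries
\[
u_1(\ell^t_r)\min\{|a|_r,M\},\qquad u_1(\ell^t_r)\min\{|a|_r,1\},\qquad\beta(\ell^t_r)\min\{|a|_r,1\}.
\]
There are at most $3q^n$ such vectors $\phi$, and all are supported on $H$. Let $\mathcal E_t=\max_\phi|\langle\tilde v-\bar v,\phi\rangle|$. Each $\langle\tilde v,\phi\rangle$ is a sum of $n\sigma$ independent terms in $[0,My(H)/(n\sigma)]$. Its mean is within $\eta^3My(H)$ of $\langle\bar v,\phi\rangle$. Hoeffding's lemma and the standard bound on a maximum of sub-Gaussian variables give
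\[
\E\,\mathcal E_t\le My(H)\Big(\eta^3+\sqrt{\frac{\ln(6q^n)}{2n\sigma}}\Big)\le4\eta\,\OPT.
\]

\emph{One round.} Let $o_r$ indicate that $r$ is covered by a fixed optimal allocation, and let $\hat o_r$ indicate that it is covered by $\hat a^t$. We omit the argument $\ell^t_r$ of the prices.

The objectives attained in step 2 sum to at most $\Pi=\sum_r(y_ru_0+\tilde v_ru_1)k_r$. Each agent could have announced its action in the optimal allocation, and a resource with $k_r<M$ is never left out. So the objectives sum to at least $\sum_r(y_ru_0/B+\tilde v_ru_1)o_r-\Pi/M$. Hence $\Pi\ge(1-\eta)\sum_r(y_ru_0/B+\tilde v_ru_1)o_r$. Replacing $\tilde v$ by $\bar v$ and using $u_0+u_1\le1$, we obtain
\[
\sum_r(y_ru_0/B+\bar v_ru_1)o_r\le\sum_r(y_ru_0+\bar v_ru_1)k_r+\eta\,\OPT+2\mathcal E_t.
\]
Similarly, step 3 gives $\sum_r\bar v_r\beta\cdot(o_r-\hat o_r)\le2\mathcal E_t$. Apply \eqref{eq:prices} with $\nu=\bar v_r/y_r$, multiply by $y_r$, and sum over $r$. Together with the last two bounds, this yields
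\begin{equation}\label{eq:round}
\frac{\OPT}B-P_t-\zeta\wf(\hat a^t)\le\Gamma_t+4\eta\,\OPT+4\mathcal E_t,\qquad\Gamma_t:=\sum_r(y_ru_0+\bar v_ru_1)(k_r-\ell^t_r).
\end{equation}

\emph{Averaging.} Define $\Phi(\ell)=\sum_r\int_0^{\ell_r}(y_ru_0+\bar v_ru_1)$. The integrands vanish beyond $1$, so $0\le\Phi(\ell^t)\le P_t/\alpha\le2\,\OPT$. By the Lipschitz property,
\[
\Phi(\ell^{t+1})-\Phi(\ell^t)\ge\gamma\Gamma_t-\Lambda\gamma^2\sum_ry_r(k_r-\ell^t_r)^2\ge\gamma\Gamma_t-2\Lambda\gamma^2M^2\,\OPT.
\]
Summing over $t$ shows that $\frac1T\sum_t\Gamma_t\le(\frac2{\gamma T}+2\Lambda\gamma M^2)\OPT\le\eta\,\OPT$. The right side of \eqref{eq:round} therefore has expected time average at most $21\eta\,\OPT$. By \eqref{eq:out}, $\E\,\wf(a)\ge(\rho_\delta-21\eta)\OPT$.
\end{proof}

\subsection{Uncertain success probabilities}

\begin{proof}[Proof of Theorem \ref{thm:detect}]
\emph{The protocol.} We use a sequential form of the continuous greedy algorithm \cite{ccpv}. Fix a small $\eta>0$ and a large integer $T$, and let $\hat B=(1+\eta)B$. For each of its own actions $x$, agent $i$ rounds $s^i_x/(1+\delta)$ down to a power $\hat s_x$ of $1+\eta$. Then $s_x/\hat B\le\hat s_x\le s_x$.

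The loads start at zero, and $P=\sum_ry_r\varphi(\ell_r)$. In each of $T$ rounds, the agents move in turn. An agent chooses the action $x$ for which adding $\hat s_x/T$ to the loads of its resources increases $P$ the most, and this addition is made. The agent announces $x$ and $\hat s_x$. The latter takes a constant number of bits, by the residue encoding in the preceding proof. Finally, each agent independently plays a uniformly random one of its $T$ announcements. The agents' probabilities of successfully covering $r$ sum to at least $\ell_r$, so the expected welfare is at least the final value of $P$.

Let $a^*$ be optimal, and let $o_r\le\sum_{i:\,r\in a^*_i}s_{a^*_i}$ be the probability that it covers $r$. Let $\ell$ and $P$ denote the values at the end of a round. Agent $i$ could have chosen $a^*_i$, loads only increase, and $\varphi(\hat s/T)\ge\hat s/(T+1)$ for $\hat s\le1$. The increase of $P$ during the round is therefore at least
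\[
\sum_i\sum_{r\in a^*_i}y_re^{-\ell_r}\frac{\hat s_{a^*_i}}{T+1}\ \ge\ \frac{\sum_ry_re^{-\ell_r}o_r}{\hat B(T+1)}\ \ge\ \frac{\OPT-P}{\hat B(T+1)}.
\]
After $T$ rounds, $\OPT-P\le(1+\frac1{\hat B(T+1)})^{-T}\OPT$. The coefficient tends to $e^{-1/B}$ as $\eta\to0$ and $T\to\infty$.

\emph{The converse.} Use the construction in the proof of Theorem \ref{thm:converse} without the private resources, and set
\[
s_x=\theta^{p_x-L}(B')^{F_x-1},\qquad s^i_x=\frac{1+\delta}{\theta B'}\,\theta^{z^i_x-L}.
\]
These numbers lie in $(0,1]$, and the estimates have relative error at most $\delta$. By Step 3 of that proof, $\OPT=1$ with probability $1-o(1)$. Step 4 applies without change.

First evaluate the welfare as if all $F_x$ were zero. In a team with no collision, the members in $I$ have distinct labels and success probabilities at most $1/B'$. The expected fraction of the team's resources that they cover is at most
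\[
1-\Big(1-\frac1{B'd}\Big)^d\le1-e^{-1/B}+\frac2d.
\]
Each other member covers a fraction $1/d$ with probability at most $1/d$, so these members add at most $1/d$ in total. Teams with a collision have weight at most $2/d$.

Each action contains resources of total value $1/n$, and an announced action has $F_x=1$ with probability at most $1/M\le1/d$. Restoring the $F_x$ thus adds at most $1/d$ in expectation. Hence $\E\,\wf(a)\le1-e^{-1/B}+6/d+o(1)$, and taking $d>6/\eps$ completes the proof.
\end{proof}

\end{document}
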